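# The Cost of Counting to Three in Consequence-Based Reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

The consequence-based calculus for $\mathcal{SRIQ}$ by Bate et al. runs in exponential time on $\mathcal{ALCHIQ}$ and in polynomial time on $\mathcal{ELH}$. We determine how many clauses it needs, and how far this number can be reduced, on normalised $\mathcal{ALCHIQ}$ ontologies with $n$ symbols and unary numbers. With its standard strategies, the calculus derives $2^{\Theta(n^2)}$ clauses in the worst case. The lower bound holds for every strategy and term order, on an $\mathcal{EL}$ ontology extended with a single at-most-three restriction. If we keep its clause language and signature, but allow hyperresolution and all valid two-premise inferences, then the optimal worst-case derivation length is $2^{\Theta(n\log n)}$. Numbers up to three again suffice for the lower bound, which rests on a factorial resolution lower bound for a pigeonhole principle with capacities. Since the reasoning problem is decidable in time $2^{O(n)}$, no calculus of this kind attains the best worst-case running time, even up to a polynomial.

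## 1 Introduction

*Description logics* (DLs) are languages for writing ontologies, and their central reasoning task is *subsumption*: deciding whether an ontology forces one concept to be contained in another. *Consequence-based calculi* solve this task by deriving entailed statements in a goal-directed way. They originated with $\mathcal{EL}$ (Baader, Brandt, and Lutz 2005) and were then developed for Horn DLs (Kazakov 2009) and for DLs with disjunction (Simančík, Motik, and Horrocks 2014).

Bate et al. (2016) gave the first such calculus that combines disjunction with number restrictions. It names the successors of an element by Skolem terms, states consequences as first-order *context clauses*, and treats equality by ordered paramodulation. It handles $\mathcal{ALCHIQ}$ in exponential time, and $\mathcal{SRIQ}$ after preprocessing. Its rules were designed to behave well on ontologies that are mostly in $\mathcal{ELH}$, and its authors single out large numbers as a remaining obstacle. The calculus was later refined (Bate et al. 2018) and extended to nominals (Tena Cucala, Cuenca Grau, and Horrocks 2018).

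These works measure optimality by complexity classes, which leaves a wide gap. An ontology of size $n$ admits $2^{O(n^2)}$ context clauses, where the square comes from naming successors. Standard arguments give lower bounds of the form $2^{\Omega(n)}$, for example through the pigeonhole principle (Haken 1985). That principle cannot give more, since it has resolution refutations of length $2^{O(n)}$ (Buss and Pitassi 1998). Its factorial lower bounds apply only to tree-like proofs (Iwama and Miyazaki 1999; Dantchev and Riis 2001), whereas consequence-based calculi reuse what they derive. We know of no earlier lower bound beyond $2^{\Omega(n)}$ for these calculi on $\mathcal{ALCHIQ}$ with unary numbers.

In Section 3 we describe two sources of inefficiency, neither of which involves large numbers. In Section 4 we turn them into the following worst-case bounds.

| Setting | Bound |
|---|---|
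| Clauses derived by the calculus of Bate et al. (eager or cautious strategy) | $2^{\Theta(n^2)}$ |
| Shortest derivation of context clauses over the input signature, by hyperresolution and two-premise inferences | $2^{\Theta(n\log n)}$ |
| Time needed to decide subsumption | $2^{O(n)}$ |

The two lower bounds are our main contribution, and both are unconditional. The first already matters for small inputs: on an ontology with fifteen existential restrictions and one at-most-two restriction, saturation requires more than $4\cdot10^8$ clauses. The second limits what can be gained by changing the strategy, the order, or the redundancy criterion.

## 2 Preliminaries

**Ontologies.** We write $[n]$ for $\{1,\dots,n\}$. An *ontology* $\mathcal O$ is a finite set of normalised $\mathcal{ALCHIQ}$ axioms, which we identify with their clauses as given by Bate et al. (2016).

| Axiom | Clauses |
|---|---|
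| $B_1\sqcap\dots\sqcap B_k\sqsubseteq B_{k+1}\sqcup\dots\sqcup B_m$ | $\bigwedge_{i\le k}B_i(x)\to\bigvee_{i>k}B_i(x)$ |
| $B_1\sqsubseteq{\ge}k\,S.B_2$ | $B_1(x)\to S(x,f_i(x))$, $\;B_1(x)\to B_2(f_i(x))$, and $B_1(x)\to f_i(x)\not\approx f_j(x)$ for $i<j$, with $f_1,\dots,f_k$ fresh |
| $\exists S.B_1\sqsubseteq B_2$ | $S(z_1,x)\wedge B_1(x)\to B_2(z_1)$ |
| $B_1\sqsubseteq{\le}k\,S.B_2$ | $S(z_1,x)\wedge B_2(x)\to S_{B_2}(z_1,x)$ and $B_1(x)\wedge\bigwedge_{i\le k+1}S_{B_2}(x,z_i)\to\bigvee_{i<j}z_i\approx z_j$ |
| $S_1\sqsubseteq S_2$ | $S_1(z_1,x)\to S_2(z_1,x)$ |
| $S_1\sqsubseteq S_2^-$ | $S_1(z_1,x)\to S_2(x,z_1)$ |

We call the second clause in the fourth row a *counting clause*. As in Figure 2 of their paper, an unqualified axiom $B_1\sqsubseteq{\le}k\,S$ yields just the counting clause, with $S$ in place of $S_{B_2}$. The *size* of $\mathcal O$ is the number of symbols in its axioms, where a name counts as one symbol and a number $k$ as $k$ symbols. A *query clause* contains only atoms $B(x)$ with $B$ occurring in $\mathcal O$. Clause bodies and heads are sets, and $\approx$ is symmetric.

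**Context Clauses.** Let $T$ consist of $y$ and the terms $f(x)$ for the function symbols $f$ of $\mathcal O$. The *context atoms* are $B(x)$, $B(t)$, $S(x,t)$, and $S(t,x)$ with $t\in T$. A *context clause* has only function-free context atoms in its body. Its head consists of context atoms and of equalities and inequalities between terms of $T$.

**The Calculus.** A *context structure* is a graph whose vertices are called *contexts*. Each context $q$ has a conjunction $\mathsf{core}_q$ of function-free atoms, a set $\mathcal S_q$ of context clauses, and a term order $\succ$. This order is total on the terms $f(x)$. Equalities between such terms are compared by their larger term first and their smaller term second.

An *expansion strategy* decides when contexts are created. The standard *eager* and *cautious* strategies create $2^{O(n)}$ contexts on an ontology of size $n$. To answer a query with body $A(x)$, the algorithm creates a context $q$ with core $A(x)$ and applies rules until the structure is *saturated*, that is, until no rule is applicable.

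We write $C\mathrel{\hat\in}\mathcal S_q$ if $\mathcal S_q$ contains a subclause of $C$, or if the head of $C$ contains $s\approx s$, or both $s\approx t$ and $s\not\approx t$. Every structure that the algorithm produces is *sound*, which implies P1 below. In a saturated structure, the Core, Hyper, and Eq rules give P2–P4, respectively.

- **P1.** If $\Gamma\to\Delta\in\mathcal S_q$, then $\mathcal O\models\mathsf{core}_q\wedge\Gamma\to\Delta$.
- **P2.** For each atom $A$ of $\mathsf{core}_q$, we have $\top\to A\in\mathcal S_q$.
- **P3.** If $\bigwedge_iA_i\to\Delta\in\mathcal O$, $\sigma(x)=x$, and $\top\to A_i\sigma\in\mathcal S_q$ for all $i$, then $\top\to\Delta\sigma\mathrel{\hat\in}\mathcal S_q$.
- **P4.** Suppose that, for $i=1,2$, we have $\top\to\Delta_i\vee s\approx t_i\in\mathcal S_q$, where $s\succ t_i$ and $s\approx t_i$ is greater than each literal of $\Delta_i$. Then $\top\to\Delta_1\vee\Delta_2\vee t_1\approx t_2\mathrel{\hat\in}\mathcal S_q$.

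## 3 Motivation

In Section 3.1 we describe a problem caused by the inference rules, and in Section 3.2 one caused by the clause language. The discussion in this section is informal.

### 3.1 Why Are Small Numbers Expensive?

Let $\mathcal O_{n,k}$ be the ontology
$$A\sqsubseteq\exists S.B_i\quad(i\in[n]),\qquad A\sqsubseteq{\le}k\,S.$$
Concept $A$ is satisfiable for a trivial reason: one successor can belong to every $B_i$. The calculus, however, introduces $n$ terms $f_1(x)\prec\dots\prec f_n(x)$ and reasons about which of them are equal.

Abbreviate $f_u(x)\approx f_w(x)$ by $uw$, so that a disjunction of equalities is a graph on $[n]$. Such a disjunction holds for all instances of $A$ exactly when its graph is not $k$-colourable. The Hyper rule derives the cliques on $k+1$ vertices. For $k=2$, these include
$$13\vee15\vee35\qquad\text{and}\qquad24\vee25\vee45.$$
The Eq rule combines their greatest literals and derives the five-cycle $13\vee34\vee24\vee25\vee15$. This is the construction of Hajós (1961) for graphs of large chromatic number: delete an edge at a common vertex from each of two graphs, and join the other ends of the deleted edges.

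The order restricts which edges can be deleted, and subsumption removes graphs that contain other derived graphs. We show that neither helps much. For $k=3$, inferences on the single greatest term already produce graphs with quadratically many edges that are all needed to prevent a 3-colouring. Our graphs are inspired by the dense critical graphs of Toft (1970).

### 3.2 What Must a Context Clause Remember?

A stronger redundancy criterion might avoid the clauses above, so we next ask which clauses a proof really needs.

Suppose that $n+1$ distinct successors must each choose one of $n$ concepts, and that each concept admits one successor. A clausal proof can treat the successors one at a time. It need only record which concepts are unavailable to the remaining successors, and there are $2^n$ such records.

Now let each successor need six concepts, and let each concept admit three successors. The natural record becomes 'at most one of the remaining successors is in $B_j$'. A proof with context clauses must split this into cases according to which successor that is. Doing so for linearly many concepts gives $n^{\Omega(n)}$ cases. Treating the concepts one at a time runs into the same problem. Our task is to show that no other organisation of the proof avoids it.

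## 4 Formalising the Bounds

We first state our results and then outline the proof of the factorial lower bound. The appendix contains complete proofs.

### 4.1 Definitions and Results

Our first theorem concerns the final state of the calculus, so it covers every strategy, term order, and order of rule applications.

**Theorem 1 (Saturation).** *Let $q$ be a context with core $A(x)$ in a sound and saturated context structure for $\mathcal O_{n,k}$.*

1. *If $k=3$ and $n\ge8$, then $|\mathcal S_q|\ge2^{\lfloor(n-1)/7\rfloor^2}$.*
2. *If $k=2$ and $n\ge5$ is odd, then $|\mathcal S_q|\ge(n-3)!$.*

An ontology of size $n$ has $O(n^2)$ context literals and hence $2^{O(n^2)}$ context clauses. Thus, with the eager or the cautious strategy, the worst-case number of derived clauses is $2^{\Theta(n^2)}$. The example in the introduction is $\mathcal O_{15,2}$, for which the bound is $12!=479{,}001{,}600$.

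Definition 1 abstracts from the particular rules.

**Definition 1.** A *derivation* from $\mathcal O$ is a finite sequence of clauses over the signature of the clauses of $\mathcal O$. Each member is obtained in one of two ways from *premises*, which are substitution instances of earlier members or of clauses in $\mathcal O$.

- A *two-premise inference* derives $C$ from at most two premises $D_1,D_2$ such that the universal closure of $D_1\wedge D_2\to C$ is valid in first-order logic with equality.
- *Hyperresolution* derives, from $\Gamma\wedge\bigwedge_iA_i\to\Delta$ and the clauses $\Gamma_i\to\Delta_i\vee A_i$, any clause containing $\Gamma\wedge\bigwedge_i\Gamma_i\to\Delta\vee\bigvee_i\Delta_i$.

It is a derivation *of* $C$ if $C$ is a member. Its *length* is the number of members, and its *rank* is the largest number of variables in a member. A *context derivation* is one whose members are all context clauses.

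Context derivations have rank at most two, and they capture the calculus.

**Proposition 1.** *Consider any run of the algorithm of Bate et al. For each clause $\Gamma\to\Delta$ added to a context $v$, list $\mathsf{core}_v\wedge\Gamma\to\Delta$. The resulting sequence is a context derivation.*

This remains true if we drop the ordering restrictions or delete clauses by any criterion. The following bound therefore survives all such changes. It also allows terms of any depth and linearly many variables per clause.

**Theorem 2 (Lower Bound).** *There are ontologies $\mathcal K_n$ of size $O(n)$, without inverse roles, role inclusions, or numbers above three, such that $\mathcal K_n\models A(x)\to\bot$ and the following holds for all sufficiently large $n$. Every derivation of $A(x)\to\bot$ from $\mathcal K_n$ of rank $\rho$ has length at least $n^{\,n/2000-7\rho}$.*

For context derivations, this is optimal up to the constant in the exponent.

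**Theorem 3 (Upper Bound).** *Each query clause entailed by an ontology of size $n$ has a context derivation of length $2^{O(n\log n)}$, which can be computed in time $2^{O(n\log n)}$.*

The proof uses type elimination (Pratt 1979) and the inferences of Definition 1, which are more liberal than the rules of Bate et al. By keeping counters for the number restrictions, as in the automata of Tobies (2001), we also obtain the following bound. We include it for comparison and do not claim it as new.

**Proposition 2.** *Entailment of a query clause by an ontology of size $n$ is decidable in time $2^{O(n)}$.*

### 4.2 An Outline of the Lower Bound Proof

Ontology $\mathcal K_n$ describes a 0/1 matrix with $n+1$ rows and $2n$ columns. One row needs two ones, the others need six, and each column admits three. We arrange that each ground atom depends on at most one matrix entry. A derivation of small rank then becomes a propositional refutation of these conditions.

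Similar cardinality formulas on sparse matrices are known to need refutations of length $2^{\Omega(n)}$ (Mikša and Nordström 2014). We use the full matrix to gain a logarithm in the exponent. We follow the method of random restrictions and a subadditive measure on clauses (Beame and Pitassi 1996; Ben-Sasson and Wigderson 2001). Atserias, Lauria, and Nordström (2016) also gain a logarithmic factor by restrictions, for different formulas.

Our restriction plants a randomly relabelled expander $F$ as ones, leaves a sparse random set of entries free, and sets all other entries to zero. With high probability, the refutation contains a clause whose justification needs between $n/4$ and $n/2$ rows. By Hall's theorem, either this clause has many negative literals, or it mentions every free entry of a large block of the matrix.

In the first case, the clause has guessed many entries that are not set to zero. In the second, expansion forces the block to contain many entries of $F$, and the clause must omit all of them while mentioning almost everything else in the block. A fixed clause does either with probability $n^{-\Omega(n)}$, so there must be $n^{\Omega(n)}$ clauses.

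## 5 Conclusion and Future Work

One at-most-three restriction makes the calculus of Bate et al. derive $2^{\Omega(n^2)}$ clauses on an otherwise trivial $\mathcal{EL}$ ontology. Other inferences on context clauses can lower the worst case to $2^{O(n\log n)}$, and within Definition 1 they cannot lower it further. All of these bounds are singly exponential, so they are consistent with the calculus being optimal in the sense of ExpTime.

Theorem 2 assumes the standard clausification and no new predicates. It thus leaves room for calculi that introduce predicates for partial counts or reason arithmetically. We do not know whether the theorem holds with numbers up to two. Moreover, the procedure behind Theorem 3 is not goal-directed, and it would be useful to reach its bound by adding a practical redundancy criterion to the original rules.

## A Proof of Theorem 1

Fix $k\in\{2,3\}$ and a context $q$ as in the theorem. Since $\mathcal O_{n,k}$ is symmetric in the indices, we can assume $f_1(x)\prec\dots\prec f_n(x)$. We identify a graph on $[n]$ with its set of edges, and we call $G$ *present* if
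$$\top\to\bigvee_{uw\in G}f_u(x)\approx f_w(x)\ \in\ \mathcal S_q.$$
For $N\subseteq[n-1]$, let $n*N$ be the set of edges joining $n$ to the vertices of $N$.

**Lemma 1.** *No present graph is $k$-colourable, and each clique on $k+1$ vertices has a present subgraph.*

*Proof.* Let $c:[n]\to[k]$ be a proper colouring of $G$. On the domain $\{0,\dots,k\}$, interpret $A$ as $\{0\}$, each $B_i$ as $[k]$, $S$ as $\{0\}\times[k]$, and $f_u$ as the constant function $c(u)$. This is a model of $\mathcal O_{n,k}$ in which all equalities of $G$ fail at $0$. By P1, $G$ is not present.

In particular, $\top\to\bot\notin\mathcal S_q$. Hence P2 and P3 give $\top\to S(x,f_u(x))\in\mathcal S_q$ for each $u$. The second claim follows by applying P3 to the counting clause. ∎

**Lemma 2.** *Let $H$ be a graph on $[n-1]$ and let $r<n$. Assume that every independent set of $H$ that meets all $k$-cliques of $H$ also meets $[r]$. Then $H\cup(n*[r])$ has a present subgraph.*

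*Proof.* Let $\mathcal N$ be the family of all $N\subseteq[n-1]$ such that $H'\cup(n*N)$ is present for some $H'\subseteq H$. Assume that the claim fails. Then each member of $\mathcal N$ is nonempty, and its maximum exceeds $r$.

Start with $I=\emptyset$ and consider $u=r+1,\dots,n-1$ in turn. Add $u$ to $I$ if some member of $\mathcal N$ with maximum $u$ is disjoint from the current set $I$. The final set $I$ meets every member of $\mathcal N$. Moreover, for each $u\in I$, there is $N_u\in\mathcal N$ with maximum $u$ and $N_u\cap I=\{u\}$.

Let $Q$ be a $k$-clique of $H$. By Lemma 1, the clique on $Q\cup\{n\}$ has a present subgraph, so $Q$ contains a member of $\mathcal N$. Thus $I$ meets all $k$-cliques of $H$. Since $I$ avoids $[r]$, it contains both ends of some edge $uw\in H$.

Take present graphs witnessing $N_u,N_w\in\mathcal N$. Their greatest literals are $f_n(x)\approx f_u(x)$ and $f_n(x)\approx f_w(x)$. The conclusion in P4 is a subgraph of
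$$H\cup\bigl(n*((N_u\setminus\{u\})\cup(N_w\setminus\{w\}))\bigr).$$
It contains no inequality and no trivial equality, so it has a present subgraph. This gives a member of $\mathcal N$ disjoint from $I$, which is a contradiction. ∎

*Proof of Theorem 1.* Let $k=3$ and $m=\lfloor(n-1)/7\rfloor$. Choose distinct vertices $a_i,b_i,u_i^0,u_i^1,c_i,d_i,w_i\in[n-1]$ for $i\in[m]$ such that $\{a_1,b_m,c_1,d_m\}=[4]$. For each function $\chi:[m]^2\to\{0,1\}$, let $H_\chi$ consist of

- the triangles $a_ib_iu_i^0$, $\;a_ib_iu_i^1$, and $c_id_iw_i$ for $i\in[m]$,
- the edges $b_ia_{i+1}$ and $d_ic_{i+1}$ for $i<m$, and
- the *cross edges* $u_i^{\chi(i,j)}w_j$ for $i,j\in[m]$.

Assume that an independent set $I$ meets all triangles and avoids $[4]$. If $I$ met each $\{a_i,b_i\}$, then $a_1\notin I$ would give $b_1\in I$, $a_2\notin I$, and so on up to $b_m\in I$, which is excluded. Thus $I$ avoids some $\{a_i,b_i\}$, and so it contains both $u_i^0$ and $u_i^1$. Likewise, it contains some $w_j$. It then contains both ends of a cross edge, which is a contradiction. By Lemma 2, $H_\chi\cup(n*[4])$ has a present subgraph $G_\chi$.

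Now remove from $H_\chi\cup(n*[4])$ the cross edge for one pair $(i,j)$, and colour the rest as follows.

- Vertices $n$, $u_i^0$, $u_i^1$, and $w_j$ get colour 1.
- All other vertices $u_l^0$ and $u_l^1$ get colour 2, and all other vertices $w_l$ get colour 3.
- The pair $(a_l,b_l)$ gets $(3,1)$ if $l<i$, $\;(2,3)$ if $l=i$, and $(1,3)$ if $l>i$.
- The pair $(c_l,d_l)$ gets $(2,1)$ if $l<j$, $\;(3,2)$ if $l=j$, and $(1,2)$ if $l>j$.

Each listed triangle has three colours. The connecting edges and the remaining cross edges have differently coloured ends, and no vertex in $[4]$ has colour 1. The colouring is therefore proper. By Lemma 1, $G_\chi$ contains every cross edge of $H_\chi$. Hence $G_\chi$ determines $\chi$, and at least $2^{m^2}$ graphs are present.

Finally, let $k=2$ and let $n$ be odd. Let $H$ be any of the $(n-3)!$ paths from $1$ to $2$ that visit all of $[n-1]$. An independent set that meets every edge of $H$ contains every second vertex of the path. Since $H$ has an odd number of edges, the set contains $1$ or $2$. By Lemma 2, the cycle $H\cup(n*[2])$ has a present subgraph. Its proper subgraphs are 2-colourable, so the cycle itself is present. ∎

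## B Proof of Theorem 2

Throughout this section, $n$ is sufficiently large. The *rows* are $0,\dots,n$ and the *columns* are $1,\dots,2n$. An *entry* is a row–column pair, and a *matrix* $X$ is a set of entries. Let $d_0=2$, and let $d_i=6$ for $i\ge1$.

The *condition of row $i$* says that $X$ has at least $d_i$ entries in that row. The *condition of column $j$* says that $X$ has at most three entries in that column. No matrix satisfies all conditions, since $6n+2>3\cdot2n$.

### B.1 The Ontology

Ontology $\mathcal K_n$ contains the following axioms, for all $j\in[2n]$ and $\ell\in[5]$.

$$
\begin{aligned}
&A\sqsubseteq\exists S.D_i,\quad D_i\sqsubseteq P_{d_i} &&(0\le i\le n)&&(1)\\
&D_i\sqsubseteq E_i,\quad E_i\sqsubseteq E_{i+1},\quad E_i\sqcap D_{i+1}\sqsubseteq\bot &&(0\le i<n)&&(2)\\
&A\sqsubseteq{\le}3\,S.B_j &&&&(3)\\
&P_1\sqsubseteq B_1\sqcup\dots\sqcup B_{2n} &&&&(4)\\
&P_{\ell+1}\sqsubseteq\exists R.C_{\ell,j},\quad C_{\ell,j}\sqsubseteq P_\ell,\quad C_{\ell,j}\sqcap B_j\sqsubseteq\bot &&&&(5)\\
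&\exists R.B_j\sqsubseteq B_j &&&&(6)
\end{aligned}
$$

Its size is $O(n)$.

**Lemma 3.** $\mathcal K_n\models A(x)\to\bot$.

*Proof.* We show by induction that each element of $P_\ell$ belongs to at least $\ell$ of the concepts $B_j$. For $\ell=1$ this is (4). An element of $P_{\ell+1}$ has an $R$-successor in $P_\ell$, so by (6) it belongs to some $B_j$. By (5), it also has an $R$-successor in $P_\ell$ outside this $B_j$, from which it inherits $\ell$ further concepts.

By (2), the concepts $D_i$ are pairwise disjoint, so (1) gives each instance of $A$ distinct successors $e_0,\dots,e_n$ with $e_i$ in $P_{d_i}$. By (3), the matrix $\{(i,j)\mid e_i\text{ is in }B_j\}$ then satisfies all conditions, which is impossible. ∎

### B.2 From Derivations to Propositional Refutations

We regard entries as propositional variables and matrices as truth assignments. An *axiom clause* is a propositional clause implied by one row condition or one column condition. A *refutation* is a sequence of propositional clauses that contains the empty clause, and in which each member is implied by at most two clauses that are axiom clauses or earlier members. Tautologies are allowed.

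**Lemma 4.** *A derivation of $A(x)\to\bot$ from $\mathcal K_n$ of length $L$ and rank $\rho$ yields a refutation of length at most $L\cdot n^{7\rho+3}$.*

*Proof.* For each matrix $X$, we define an interpretation $\mathcal I_X$. Its domain consists of an element $a$ and all pairs $\langle i,w\rangle$, where $i$ is a row and $w$ is a word over $[2n]$ of length less than $d_i$. There are at most $n^7$ elements. With $\epsilon$ the empty word, the predicates are interpreted as follows.

- $A=\{a\}$, $\;D_i=\{\langle i,\epsilon\rangle\}$, and $E_i=\{\langle i',\epsilon\rangle\mid i'\le i\}$.
- $P_\ell=\{\langle i,w\rangle\mid|w|=d_i-\ell\}$, and $C_{\ell,j}$ contains the elements of $P_\ell$ whose word ends in $j$.
- $S$ connects $a$ to each $\langle i,\epsilon\rangle$, and $R$ connects $\langle i,w\rangle$ to each $\langle i,wj\rangle$ in the domain.
- $B_j=\{\langle i,w\rangle\mid(i,j)\in X\text{ and }j\text{ does not occur in }w\}$.
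- $S_{B_j}$ connects $a$ to $\langle i,\epsilon\rangle$ exactly when $(i,j)\in X$.

The function symbol for $\exists S.D_i$ maps $a$ to $\langle i,\epsilon\rangle$. The one for $\exists R.C_{\ell,j}$ maps each $\langle i,w\rangle\in P_{\ell+1}$ to $\langle i,wj\rangle$. All other function values are $a$.

The domain and the functions do not depend on $X$. Under a fixed valuation of the variables, each atom or equality is thus true for all $X$, false for all $X$, or equivalent to one entry. A clause together with a valuation therefore defines a propositional clause, which we call its *image*.

All images of clauses in $\mathcal K_n$ are axiom clauses. Indeed, (4) at $\langle i,w\rangle\in P_1$ follows from the condition of row $i$, because $|w|=d_i-1$. The counting clause of (3) follows from the condition of column $j$. All other clauses hold in every $\mathcal I_X$.

List the images of all members of the derivation in order. There are at most $Ln^{7\rho}$ of them, and the image of $A(x)\to\bot$ under $x\mapsto a$ is empty. Consider the image $C$ of a member, and extend the valuation arbitrarily to the premises. Each premise then has the same image as an earlier member, or a clause of $\mathcal K_n$, under some valuation. For a two-premise inference, these images imply $C$.

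For hyperresolution, if some resolved atom $A_i$ is false for all $X$, then the image of the $i$-th side premise implies $C$. Otherwise, let $e_1,\dots,e_s$ be the distinct entries defined by the resolved atoms. The image of the main premise implies $C\vee\neg e_1\vee\dots\vee\neg e_s$, and each $C\vee e_l$ is implied by the image of a side premise. We obtain $C$ in $s+1\le n^3$ steps by removing the literals $\neg e_l$ one at a time. ∎

### B.3 The Random Restriction

We use the following consequence of a result by Bollobás (1988). For each large $n$, there is a simple 4-regular graph $G$ on $n$ vertices in which every set $Y$ of at most $n/2$ vertices has at least $|Y|/4$ outgoing edges. Graph $G$ has $2n$ edges, and each such $Y$ is incident with at least
$$\tfrac12\bigl(4|Y|+|Y|/4\bigr)=\tfrac{17}{8}|Y|\tag{7}$$
of them.

Choose independent and uniformly random bijections from the vertices of $G$ to the rows $1,\dots,n$, and from its edges to the columns. Let $F$ be the image of the incidence relation of $G$. Thus $F$ has two entries in each column and $d_i-2$ entries in each row $i$. Independently of $F$, let $\Lambda$ contain each entry independently with probability $p=n^{-1/2}$. Finally, let $t=\lfloor n/400\rfloor$.

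A matrix $X$ is *admissible* if $F\subseteq X\subseteq F\cup\Lambda$ and $X$ satisfies all column conditions. For a clause $C$, let $\mu(C)$ be the least size of a set $I$ of rows such that $C$ holds in each admissible matrix that satisfies the conditions of the rows in $I$. The set of all rows has this property, so $\mu(C)$ is defined. Axiom clauses have measure at most one. If $C_1$ and $C_2$ together imply $C$, then $\mu(C)\le\mu(C_1)+\mu(C_2)$.

**Lemma 5.** *With probability $1-o(1)$, we have $\mu(\bot)>n/4$.*

*Proof.* Suppose that the entries of $\Lambda$ in some set of $s\le n/4$ rows occupy fewer than $6s$ columns. Then there are $2n-6s\ge n/2$ columns with no entry of $\Lambda$ in these rows. The probability that this happens for some nonempty set of rows is at most
$$\sum_{s\ge1}\bigl((n+1)(2n)^6e^{-\sqrt n/2}\bigr)^s=o(1).$$

Otherwise, since $F$ has at most $4s$ entries in $s$ rows, the entries of $\Lambda\setminus F$ in any $s\le n/4$ rows occupy at least $2s$ columns. Let $|I|\le n/4$. By Hall's theorem, we can choose two entries of $\Lambda\setminus F$ in each row of $I$, all in different columns. Adding them to $F$ gives an admissible matrix that satisfies the conditions of the rows in $I$. ∎

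Call a set $W$ of entries *revealing* if $|W\cap F|\ge5t$ and $W\cap\Lambda\subseteq F$. For a clause $C$, let $U_C$ and $Z_C$ be the sets of entries that occur in $C$ negatively and positively, respectively.

**Lemma 6.** *If $n/4<\mu(C)\le n/2$, then one of the following holds.*

1. *$|U_C|\ge6t$ and $U_C\subseteq F\cup\Lambda$.*
2. *$(I\times J)\setminus Z_C$ is revealing for some set $I$ of rows and some set $J$ of columns.*

*Proof.* Since $\mu(C)>0$, some admissible matrix falsifies $C$. Hence $U_C\subseteq F\cup\Lambda$ and $F\cap Z_C=\emptyset$, and the matrix $X_0=F\cup U_C$ is admissible and falsifies $C$. We assume $|U_C|<6t$ and prove the second alternative.

Call a column *open* if $X_0$ has only two entries in it. Fewer than $6t$ columns are not open. Call an entry *available* if it lies in an open column and in $\Lambda\setminus(F\cup Z_C)$. The admissible matrices that falsify $C$ are exactly those obtained from $X_0$ by adding available entries in distinct columns.

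Let $r_i\in\{0,1,2\}$ be the number of entries that row $i$ of $X_0$ lacks to satisfy its condition. For a set $I'$ of rows, let $N(I')$ be the set of columns with an available entry in a row of $I'$.

Let $I$ witness $\mu(C)$. We cannot give each row $i\in I$ its $r_i$ entries in distinct columns. By Hall's theorem, some $I'\subseteq I$ satisfies $|N(I')|<\sum_{i\in I'}r_i$. No admissible matrix then both falsifies $C$ and satisfies the conditions of the rows in $I'$, so $I'=I$ by minimality. Thus $|N(I)|<2|I|$.

Let $J$ be the set of open columns outside $N(I)$, and let $W=(I\times J)\setminus Z_C$. No entry of $W$ is available, so $W\cap\Lambda\subseteq F$. Fewer than $2|I|+6t$ columns lie outside $J$. By (7) applied to $I\setminus\{0\}$, the entries of $F$ in the rows of $I$ occupy at least
$$\tfrac{17}{8}(|I|-1)\ \ge\ 2|I|+\tfrac n{32}-3\ \ge\ 2|I|+11t$$
columns. Hence $I\times J$ contains at least $5t$ entries of $F$. None of these is in $Z_C$, so $W$ is revealing. ∎

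**Lemma 7.** *For each fixed clause $C$, the probability that one of the alternatives in Lemma 6 holds is at most $2^{O(n)}n^{-t/4}$, uniformly in $C$.*

*Proof.* We first show that each fixed set $W$ of at most $n^{7/4}$ entries satisfies
$$\Pr[\,|W\cap F|\ge5t\,]\le2^{4n}(2n^{-1/4})^t.\tag{8}$$
An entry of $F$ shares a row or a column with four other entries of $F$. Hence any $5t$ entries of $F$ include $t$ entries in distinct rows and distinct columns. These come from $t$ incidences of $G$ with distinct vertices and distinct edges, which can be chosen in at most $2^{4n}$ ways.

Fix such a choice, in a fixed order. Its image is uniformly distributed over $\prod_{l<t}(n-l)(2n-l)\ge(n^2/2)^t$ sequences of entries. At most $|W|^t$ of these sequences lie in $W$. This proves (8).

For the first alternative, fix a subset of $U_C$ with $6t$ entries. If it is contained in $F\cup\Lambda$, then it has at least $5t$ entries in $F$ or at least $t$ entries in $\Lambda$. The former event is bounded by (8), and the latter has probability at most $2^{6t}p^t$.

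For the second alternative, there are $2^{3n+1}$ pairs $(I,J)$, each of which fixes $W=(I\times J)\setminus Z_C$. If $|W|\le n^{7/4}$, we apply (8). Otherwise, for each value of $F$, the probability of $W\cap\Lambda\subseteq F$ is at most
$$(1-p)^{n^{7/4}-4n}\le\exp\bigl(-n^{5/4}+4\sqrt n\bigr)\le n^{-t/4}.$$
Adding these bounds proves the claim. ∎

### B.4 The Lower Bound

*Proof of Theorem 2.* Fix a refutation of length $L'$, and then choose $F$ and $\Lambda$. By Lemma 5, with probability at least $1/2$ some member has measure above $n/4$. The first such member follows from at most two clauses of measure at most $n/4$, so its own measure is at most $n/2$. Lemmas 6 and 7 give
$$\tfrac12\le L'\cdot2^{O(n)}n^{-t/4}.$$
Since $t/4\ge n/1600-1$, we obtain $L'\ge n^{n/2000+3}$ for large $n$. The theorem now follows from Lemmas 3 and 4. ∎

## C Proof of Theorem 3

Fix an ontology $\mathcal O$ of size $n$, and note that $|T|\le n+1$. A *type* $\tau(x,y)$ is a conjunction that contains each atom $B(x)$, $B(y)$, $S(x,y)$, and $S(y,x)$ of the signature either positively or negatively. There are $2^{O(n)}$ types, and each $\neg\tau$ is a context clause.

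For a set $\mathcal E$ of types, let $\Phi(\mathcal E)$ contain

- all instances of clauses in $\mathcal O$ that fix $x$ and map each $z_i$ into $T$, and
- the clauses $\neg\theta(t,x)$ for all $\theta\in\mathcal E$ and $t\in T$.

A *star* consists of an equivalence relation $\sim$ on $T$, which interprets equality, and a truth assignment to the context atoms that is invariant under $\sim$. Type $\tau$ is *supported* for $\mathcal E$ if some star satisfies $\tau(x,y)$ and $\Phi(\mathcal E)$.

**Lemma 8.** *If all types outside $\mathcal E$ are supported for $\mathcal E$, then each of them holds for a pair of elements in some model of $\mathcal O$.*

*Proof.* In a star that satisfies $\Phi(\mathcal E)$, the type of $(t,x)$ is outside $\mathcal E$ for each $t\in T$. Taking $t=y$ shows that the types outside $\mathcal E$ are closed under exchanging $x$ and $y$.

Given $\tau\notin\mathcal E$, start with a pair of elements of type $\tau$, and declare each to be the parent of the other. We expand every element $d$ once, maintaining that $d$ and its parent form a pair whose type is outside $\mathcal E$.

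To expand $d$, take a star that supports this type. Identify $x$ with $d$ and the class of $y$ with the parent of $d$, and create a child of $d$ for each other class. Copy the truth values of the atoms from the star, and let $f(d)$ be the element for the class of $f(x)$. The children satisfy the invariant by the first observation. In the limit, let no other binary facts hold.

In each clause of $\mathcal O$, every variable $z_i$ occurs with $x$ in a binary body atom. A violation at $x\mapsto d$ would thus involve only the parent and the children of $d$. It would then be a violation of $\Phi(\mathcal E)$ in the star chosen for $d$. ∎

**Lemma 9.** *If $\tau$ is not supported for $\mathcal E$, then $\neg\tau$ has a context derivation of length $2^{O(n\log n)}$ from $\mathcal O$ and the clauses $\neg\theta$ with $\theta\in\mathcal E$.*

*Proof.* Fix an equivalence relation on $T$, and let $\eta$ be the conjunction of equalities and inequalities that describes it. We first derive $\neg\tau\vee\neg\eta$.

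Choose a representative of each class, with $y$ representing its own class. Let $V$ contain the atoms $B(t)$, $S(x,t)$, and $S(t,x)$ for all representatives $t\ne y$. Under $\tau\wedge\eta$, each clause of $\Phi(\mathcal E)$ is true or reduces to a propositional clause over $V$. It suffices to consider the instances in which representatives are substituted for the variables. In these instances, each body atom is function-free or belongs to $V$.

We view $M\subseteq V$ as a truth assignment and define the context clause
$$C_M=\neg\tau\vee\neg\eta\vee\bigvee(V\setminus M).$$
Our goal is $C_V$, and we reach it by the following step.

> $(*)$ If $M$ falsifies the reduct of $D\in\Phi(\mathcal E)$, then $C_M$ can be derived in two inferences from $D$ and the clauses $C_{M\setminus\{\alpha\}}$, where $\alpha$ ranges over the body atoms of $D$ in $V$.

Indeed, each such $\alpha$ is in $M$, so $C_{M\setminus\{\alpha\}}$ is $C_M\vee\alpha$. Hyperresolution on these atoms gives a context clause consisting of $C_M$ and the remaining literals of $D$. Each of these literals is false whenever $C_M$ is false, so one further inference gives $C_M$.

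If some reduct is empty, then $(*)$ gives $C_V$ directly, so assume that none is. The reducts of the counting clauses say, for certain roles $S$, that at most $k_S\ge0$ atoms of $V_S=\{S(x,t)\in V\}$ are true. Each set of $k_S+1$ atoms of $V_S$ is the body of such a reduct, and $\sum_S(k_S+1)=O(n)$. Every other reduct is *local*: all its atoms concern one representative.

Order each $V_S$ and work backwards from $M=V$. While $M$ has more than $k_S$ atoms in some $V_S$, apply $(*)$ to the first $k_S+1$ of them. A removed atom is preceded by at most $k_S$ atoms of $M\cap V_S$. Hence, in every set $M$ that arises, $M\cap V_S$ consists of a final segment of $V_S$ and at most $k_S$ further atoms. The number of such sets $M$ is at most
$$\prod_S|T|^{k_S+1}=2^{O(n\log n)}.$$

It remains to derive $C_M$ when $M$ respects all bounds $k_S$, in which case so do all its subsets. Suppose that, for each representative $t\ne y$, some subset of the atoms of $M$ concerning $t$ satisfied all reducts local to $t$. The union of these subsets would give a star that supports $\tau$. Hence, for some $t$, every set obtained from $M$ by deleting atoms concerning $t$ falsifies a reduct local to $t$. There are $2^{O(n)}$ such sets. We derive their clauses by $(*)$ in order of increasing size, ending with $C_M$.

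We have thus derived $\neg\tau\vee\neg\eta$ for each of the at most $|T|^{|T|}$ equivalence relations. List the literals of each $\eta$ according to a fixed order on pairs of terms. For every proper prefix $\eta'$ of some $\eta$, in order of decreasing length, derive $\neg\tau\vee\neg\eta'$ from the clauses for its one-literal extensions. If only one of the two extensions is a prefix, then the other contradicts the laws of equality, so this is a valid inference in either case. The empty prefix gives $\neg\tau$. ∎

*Proof of Theorem 3.* Start with $\mathcal E=\emptyset$. While some $\tau\notin\mathcal E$ is not supported, derive $\neg\tau$ by Lemma 9 and add $\tau$ to $\mathcal E$. There are $2^{O(n)}$ rounds.

If the query is entailed, then by Lemma 8 the final set $\mathcal E$ contains every type that falsifies the query at $x$. Resolving the corresponding clauses on the atoms outside the query takes $2^{O(n)}$ further inferences. A tautological query needs just one inference.

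Each support test takes time $2^{O(n)}$, as shown in Appendix E, and each choice in Lemma 9 can be made by a search of that size. The total time is therefore $2^{O(n\log n)}$. ∎

## D Proof of Proposition 1

We refer to the rules in Table 2 of Bate et al. (2016). Once the core is added to the body, the clauses produced by initialisation and by the Core and Succ rules are tautologies. Applications of Eq, Ineq, and Factor are two-premise inferences, and applications of Hyper are hyperresolution inferences. The Elim rule adds no clause.

Consider an application of Pred along an $f$-edge from $u$ to $v$, and let $\sigma=\{x\mapsto f(x),\,y\mapsto x\}$. We hyperresolve the $\sigma$-instance of the listed clause of $v$. The rule itself supplies side premises for the body atoms outside $\mathsf{core}_v$. For each atom $A$ of $\mathsf{core}_v$, the Succ rule ensured that $\top\to A\sigma$ was in $\mathcal S_u$ when the edge was created. Hence $\mathsf{core}_u\to A\sigma$ was listed earlier, and it serves as the side premise for $A\sigma$.

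Finally, cores are function-free, so all listed clauses are context clauses. ∎

## E Proof of Proposition 2

We run the elimination from Appendix C without writing down derivations. By Lemmas 8 and 9, the query is entailed if and only if every type that falsifies it at $x$ is eliminated. It thus suffices to test in time $2^{O(n)}$ whether a type $\tau$ is supported.

We build a star one class at a time, starting with the class of $y$, whose atoms are fixed by $\tau$. A step chooses a nonempty set of unplaced terms as the next class, together with truth values for its $O(n)$ atoms. Each clause of $\Phi(\mathcal E)$ other than a counting clause can be checked within one step. In particular, an inequality can fail only if both its terms are placed in the same class.

For a counting clause with bound $k$ whose unary body atom holds in $\tau$, we need only the number of classes counted so far, which must not exceed $k$. A state thus consists of the set of placed terms and these counters. There are at most $2^{|T|}\prod(k+1)=2^{O(n)}$ states, each with $2^{O(n)}$ possible steps. Type $\tau$ is supported if and only if a state with all terms placed is reachable, which can be decided in time $2^{O(n)}$. ∎
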